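\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator\Var{Var}
\DeclareMathOperator\E{\mathbb{E}}
\DeclareMathOperator\Pow{Pow}
\DeclareMathOperator\pr{P}
\DeclareMathOperator\KL{KL}
\DeclareMathOperator\re{Re}
\DeclareMathOperator\im{Im}

\begin{document}

\title{Exact optimality of the balanced design for the Wilcoxon-Mann-Whitney-test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When two independent groups are compared, the total sample size $N=m+n$ is often given and only its allocation can be chosen. For the Wilcoxon-Mann-Whitney-test and a shift between symmetric continuous distributions, $m=n$ is known to maximize a normal approximation of the power. We prove that it maximizes the power itself. If the two distributions are not mutually singular and $N$ is large enough, the designs with $|m-n|\le1$ are the only optimal ones among all $N-1$ allocations for the one-sided randomized test of exact size. For densities of bounded variation, this holds uniformly down to arbitrarily small shifts. For mutually singular distributions, it can fail for infinitely many $N$. The proof shows that the probit of the exact power is strictly concave in $m$ away from extreme allocations, which requires no symmetry. Consequences for the non-randomized and the two-sided test are given.
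\end{abstract}

\section{Introduction}

Researchers who compare two treatments have to decide how the available subjects are divided between them. Groups of equal size are the usual choice, but whether they give the highest power depends on the test. For the t-test with heterogeneous variances, for instance, the group with the larger variance should receive more subjects \citep{dette2004}. When normality is in doubt, the rank test of \cite{wilcoxon1945} and \cite{mann1947} is commonly applied, and the same question arises.

The optimal design of this test was studied by \cite{buerkner2017}. Their main theorem concerns a fixed shift between symmetric continuous distributions and allocation ratios bounded away from zero and one. It shows that equal groups are optimal once the distribution of the test statistic is replaced by a normal distribution. \cite{happ2019} extended this to arbitrary distributions. Within the normal approximation, they found that equal groups minimize the required sample size if and only if the two variance components of the statistic agree. They noted that this happens whenever one distribution is a mirror image of the other. The recent discussion of allocation by \cite{phai2026} also uses the first-order approximation, while \cite{mollan2019} evaluate the true power by simulation.

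These results do not determine the design that maximizes the true power. For a fixed alternative, the probability of a type II error is exponentially small and is not described by the central limit theorem. For binary data, \cite{azriel2011} used large deviations instead and obtained a limiting allocation that differs from the Neyman allocation. For local alternatives, asymptotic expansions are available. \citet[Chapter 2]{albers1974} used such expansions to study optimal sample size ratios, and \cite{bickel1978} expanded the power of two-sample rank tests up to $o(N^{-1})$. However, moving one subject away from the balanced design changes the power only by an amount of order $N^{-2}$. In the present paper, we identify the optimal design to the last subject, for fixed and local alternatives and for all shifts in between.

The following notation is used throughout. We observe $m$ copies of $X$ and $n$ copies of $Y$, all independent, with continuous distributions $F$ and $G$. A distribution and its distribution function are denoted by the same letter, and $\|F-G\|:=\sup_B|F(B)-G(B)|$. For given $N=m+n$, a \emph{design} is a value $m\in\{1,\dots,N-1\}$, and $\omega:=m/N$. It is \emph{balanced} if $|m-n|\le1$ and \emph{optimal} if it maximizes the power. Define
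\[
\theta(F,G):=\pr(X>Y)=\int G\,dF,\qquad \delta:=\theta(F,G)-\tfrac12 .
\]
We test $\mathcal H_0:F=G$ against $\mathcal H_1:\delta>0$ at a fixed level $\alpha\in(0,1/2)$. The case $\delta<0$ follows by exchanging the groups. We say that $F$ and $G$ \emph{overlap} if they are not mutually singular, and that they are \emph{mirror images} if $b-Y$ has distribution $F$ for some $b\in\mathbb R$. The standard normal distribution function, density and quantiles are $\Phi$, $\phi$ and $z_\alpha$. Positive constants $c$ and $C$ may change from line to line.

\section{Exact power of the Wilcoxon-Mann-Whitney-test}

Let $U_{mn}$ be the number of pairs $(i,j)$ with $X_i>Y_j$. The attainable levels of this discrete statistic depend on the design. To compare all designs at the same level, we randomize at the critical value in the usual way. Equivalently, we take an independent $V$, uniform on $(-1/2,1/2)$, and reject if
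\[
\hat\theta:=\frac{U_{mn}+V}{mn}>\frac12+t_m ,
\]
where $t_m>0$ is chosen so that the size is exactly $\alpha$. We call this test $T_U$ and its power $\Pow_N(m)$. Furthermore, let
\[
\beta_N(m):=1-\Pow_N(m),\qquad q_N(m):=\Phi^{-1}(\Pow_N(m)),
\]
and write $\Delta^2q(m):=q(m+1)-2q(m)+q(m-1)$. Two settings are considered.
\begin{enumerate}
\item[(S1)] A single overlapping pair $(F,G)$ with $\delta>0$.
\item[(S2)] All pairs with $G(x)=F(x+a)$ and $0<a\le a_1$, where $F$ is fixed and has a density $f$ of bounded variation. Each of these pairs is assumed to overlap.
\end{enumerate}
Setting (S2) includes every bounded unimodal density, with any $a_1$ smaller than the length of its support. In particular, $a_1<\infty$ is arbitrary for normal, logistic, Laplace and Student-t distributions. Under overlap, every ordering of the observations has positive probability, so $q_N$ is finite.

\begin{lemma}\label{main}
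Assume (S1) or (S2).
\begin{enumerate}[(i)]
\item For every $\varepsilon\in(0,1/2)$ there are $c>0$ and $N_0$ such that
\[
\Delta^2q_N(m)\le-c\,\delta N^{-3/2}
\]
for all $N\ge N_0$, all pairs of the setting and all designs with $\omega\in[\varepsilon,1-\varepsilon]$.
\item For mirror images, $q_N(m)=q_N(N-m)$.
\item For mirror images, along every sequence of pairs and designs with $\omega\to0$,
\[
\liminf\frac{q_N(\lfloor N/2\rfloor)-q_N(m)}{\delta\sqrt N}>0 .
\]
\end{enumerate}
\end{lemma}

For (ii), note that $x\mapsto b-x$ exchanges $F$ and $G$ and reverses the order. Hence $U_{mn}$ and $U_{nm}$ have the same distribution, as they also do under $\mathcal H_0$. Parts (i) and (iii) are proved in Appendices A to C.

\subsection{Exact optimal design of $T_U$ for symmetric shifts and mirror images}

If $F$ is symmetric and $G(x)=F(x+a)$, then $F$ and $G$ are mirror images. The next theorem therefore covers the overlapping pairs of \cite{buerkner2017}. It uses no approximation of the power and places no restriction on the competing designs.

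\begin{theorem}\label{thm}
Assume (S1) with mirror images, or (S2) with symmetric $F$. Then there are $c>0$ and $N_0$, not depending on $a$ in (S2), such that for all $N\ge N_0$ and all $m\in\{1,\dots,N-1\}$,
\begin{equation}\label{gap}
q_N(\lfloor N/2\rfloor)-q_N(m)\ge c\,\delta N^{-3/2}\bigl(\lfloor N^2/4\rfloor-mn\bigr).
\end{equation}
In particular, for $N\ge N_0$ a design is optimal for $T_U$ if and only if it is balanced.
\end{theorem}

\begin{proof}
By Lemma \ref{main} (iii), there are $\varepsilon,c>0$ such that the left side of (\ref{gap}) is at least $c\delta\sqrt N$ whenever $\omega\le\varepsilon$ and $N$ is large. Otherwise, we could select a sequence with $\omega\to0$ that contradicts (iii). This gives (\ref{gap}) for $\omega\le\varepsilon$, and by (ii) for $\omega\ge1-\varepsilon$. On the remaining designs, the function
\[
m\mapsto q_N(m)-c\,\delta N^{-3/2}m(N-m)
\]
is concave for small $c$ by (i) and symmetric about $N/2$ by (ii). It is therefore maximal at $\lfloor N/2\rfloor$, which is (\ref{gap}). The right side of (\ref{gap}) is positive unless the design is balanced, and the balanced designs have equal power by (ii).
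\end{proof}

Next we consider two common variants of $T_U$. The non-randomized test rejects if $U_{mn}>j$, where $j$ is the smallest integer giving size at most $\alpha$. The two-sided test of size $2\alpha$ rejects if $|\hat\theta-1/2|>t_m$.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{thm}, fix $\varepsilon\in(0,1/2)$. The following holds for all large $N$, uniformly in $a$.
\begin{enumerate}[(i)]
\item Every optimal design of the non-randomized test satisfies $|m-n|\le C\delta^{-1/2}$. For a fixed alternative, it is thus within a bounded number of subjects of balance.
\item If $\delta\ge\varepsilon N^{-1/2}$, the power of the two-sided test over $\omega\in[\varepsilon,1-\varepsilon]$ is maximized exactly by the balanced designs.
\end{enumerate}
\end{corollary}

The proof is given in Appendix D. Overlap plays no role in the normal approximation, but it cannot be dropped from Theorem \ref{thm}. The following example is verified in Appendix E.

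\begin{proposition}\label{counter}
Let $F$ be uniform on $[-3/2,-1/2]\cup[1/2,3/2]$ and $G(x)=F(x+1)$. There is $c>0$ such that, for infinitely many even $N$, some design satisfies $\beta_N(m)\le(1-c)\beta_N(N/2)$.
\end{proposition}

A lower bound on $N$ is needed as well. Let $N=4$ and $\alpha\le1/6$, so that $\Pow_4(m)=\alpha\binom4m\pr(\min X_i>\max Y_j)$. For a smooth symmetric density with compact support, the derivative with respect to $a$ at zero is $\alpha\binom4m mn\int F^{n-1}(1-F)^{m-1}f^2dx$. It is larger for $m=1$ than for $m=2$ if $\int F(1-F)f^2dx<\frac16\int f^2dx$. This holds if $f$ has sufficiently narrow peaks of fixed mass in its two outer deciles.

\subsection{Exact optimal design of $T_U$ for general alternatives}

Without symmetry, Lemma \ref{main} (i) still determines the shape of the power curve. With $\KL$ denoting the Kullback-Leibler divergence, define for $\omega\in(0,1)$
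\begin{equation}\label{rate}
\mathcal K_\omega(P,Q):=\omega\KL(P|F)+(1-\omega)\KL(Q|G),\qquad
I(\omega):=\inf\{\mathcal K_\omega(P,Q):\theta(P,Q)\le\tfrac12\}.
\end{equation}

\begin{theorem}\label{general}
Assume (S1) or (S2), and restrict the designs to $\omega\in[\varepsilon,1-\varepsilon]$ for a fixed $\varepsilon\in(0,1/2)$. For all large $N$, there is either one optimal design or two adjacent ones, and the power strictly decreases with every step away from them. In (S1), $I$ is strictly concave, and the optimal values of $\omega$ converge to its unique maximizer on $[\varepsilon,1-\varepsilon]$.
\end{theorem}

\begin{proof}
The first statement follows from Lemma \ref{main} (i). In (S1), Appendix C shows that $-N^{-1}\log\beta_N(m)\to I(\omega_0)$ whenever $\omega\to\omega_0\in(0,1)$. It also shows that $\Delta^2\log\beta_N\ge c/N$ on every compact range of $\omega$. Hence $I(\omega)+c\omega^2/2$ is concave on that range, and every limit point of optimal designs maximizes $I$.
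\end{proof}

\section{Conclusion}

For overlapping symmetric distributions that differ by a shift, and more generally for overlapping mirror images, equal groups maximize the true power of the Wilcoxon-Mann-Whitney-test in all sufficiently large samples. Because the result is uniform in the shift under (S2), it includes studies planned for a fixed power such as $80\%$. For other overlapping pairs, and away from extreme allocations, the power curve eventually has a single peak, so a design that is at least as good as both of its neighbors is optimal there.

Some questions remain open. The proof gives no numerical value for $N_0$, and it does not cover ties. For the two-sided test, we have excluded extreme allocations and effects of smaller order than $N^{-1/2}$. Both of our counterexamples are multimodal, and we do not know whether the balanced design is optimal for every $N$ when $F$ is symmetric and unimodal.

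\section*{Appendix}

A failure of Lemma \ref{main} (i) or (iii) would occur along a sequence with $N\to\infty$. After passing to a subsequence, either $a\to0$ in (S2), or $a$ has a positive limit, or we are in (S1). The first case is treated in Appendix B and the other two in Appendix C.

\subsection*{A: A saddlepoint formula that is analytic in the design}

Let $(F_u,G_u)$, $u\in[0,1]$, be pairs of continuous distributions that depend affinely on $u$. Let $\kappa_r(k,l,u)$ be the $r$th cumulant of $U_{kl}$ under $(F_u,G_u)$.

\begin{lemma}\label{mgf}
\begin{enumerate}[(i)]
\item Each $\kappa_r$ is a polynomial. There is an absolute constant $c_0>0$ such that, for integers $L\ge2$, the sum $K_L(z):=\sum_{r=2}^L\kappa_rz^r/r!$ satisfies $|K_L(z)|\le L$ for all complex $|k|,|l|\le L$, $|u|\le1$, $|z|\le c_0/L$. If in addition $k,l$ are non-negative integers and $u\in[0,1]$, then
\[
\E e^{z(U_{kl}-\E U_{kl})}=\exp\{K_L(z)+O(L2^{-L})\}.
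\]
\item For $b,\rho\in(0,1)$ there are $\eta,c,L_0>0$ such that $|\E e^{zU_{kl}}|\le e^{-cL}$ under $(F,G)$ whenever
\[
L\ge L_0,\quad \rho L\le k,l\le L,\quad\|F-G\|\le\eta,\quad|\re z|\le\eta/L,\quad b/L\le|\im z|\le\pi .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Expand $\kappa_r$ into joint cumulants of $r$ indicators $1\{X_i>Y_j\}$ and group the terms by their index sets. This gives a combination of products $\binom kj\binom l{j'}$ with $j,j'\le r$, whose coefficients are polynomials in $u$ of degree at most $2r$.

We use the following bound of \citet[Chapter 9]{feray2016}. If $M$ random variables are bounded by one and have a dependency graph of maximal degree $D$, the $r$th cumulant of their sum is at most $2^{r-1}r^{r-2}M(D+1)^{r-1}$ in modulus. Here, a dependency graph is one in which disjoint subfamilies not joined by an edge are independent. Joining indicators that share an observation, we obtain
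\begin{equation}\label{cum}
|\kappa_r(k,l,u)|\le(2e)^rr!\,(k+l)^{r+1}
\end{equation}
for non-negative integers $k,l$ and $u\in[0,1]$.

By Lagrange interpolation, a polynomial of degree at most $r$ that is bounded by one at the points $js/r$, $0\le j\le r$, is bounded by $(4r)^r/r!\le(4e)^r$ on the complex disc of radius $s$. For $r\le L$, apply this in $k$ and $l$ with mesh $\lceil L/r\rceil$, and in $u$ with degree $2r$ and $s=1$. This gives $|\kappa_r|\le C^rr!L^{r+1}$ on the stated complex domain. Summing proves the bound on $K_L$, and (\ref{cum}) controls the terms with $r>L$.

(ii) Put $y=\im z$. Given the second sample, the expectation equals $\varphi^k$, where $\varphi=\int e^{z\#\{j:Y_j<x\}}dF(x)$. We have $|\varphi|\le e^\eta$ and
\[
\Bigl|\varphi-\sum_{j=0}^lS_je^{ijy}\Bigr|\le2\eta+e^\eta-1 ,
\]
where $S_0,\dots,S_l$ are the spacings of the uniform sample $G(Y_j)$. The mean of the sum has modulus $|\sin((l+1)y/2)|/|(l+1)\sin(y/2)|$. For $b\rho/l\le|y|\le\pi$, this is at most $1-3c_1$ with $c_1=c_1(b,\rho)>0$. Write the $S_j$ as independent exponential variables divided by their total. Bernstein's inequality then shows that the sum has modulus at most $1-2c_1$, except with probability $Ce^{-c_2l}$. For small $\eta$ we get $|\E e^{zU_{kl}}|\le(1-c_1)^k+Ce^{\eta k-c_2l}$, which proves the claim.
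\end{proof}

Now fix $\varepsilon,\rho\in(0,1/2)$ and consider $\nu$ independent strata. Stratum $i$ has distributions $(F_i,G_i)$, affine in $u$ as above, and sample sizes $mx_i$ and $ny_i$. Let $W$ be the sum of the $\nu$ Mann-Whitney statistics, and put
\[
T:=\frac{\nu(W+V-\E W)}{mn},\qquad \xi:=(\omega,\nu x_1,\dots,\nu x_\nu,\nu y_1,\dots,\nu y_\nu,u).
\]
A stratum is \emph{good} if $\nu x_i,\nu y_i\ge\rho$ and $\|F_i-G_i\|\le\eta$. A real $\xi$ is \emph{regular} if $\omega\in[\varepsilon,1-\varepsilon]$, $u\in[0,1/2]$, all $\nu x_i,\nu y_i$ lie in $[0,1/\rho]$, and at least $\rho\nu$ strata are good. Writing $\Var_F(G)$ for the variance of $G(X)$ when $X$ has distribution $F$, define
\[
v:=\frac A\omega+\frac B{1-\omega},\qquad
A:=\nu^2\sum_ix_iy_i^2\Var_{F_i}(G_i),\qquad B:=\nu^2\sum_ix_i^2y_i\Var_{G_i}(F_i).
\]
For small $\eta$, both variances exceed $1/20$ in a good stratum. Hence $\rho^4/20\le A,B\le\rho^{-3}$ at regular points.

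The next lemma uses the change of variable of \cite{lugannani1980}, in the lattice form of \cite{daniels1987}, and states the result on the probit scale as in \cite{barndorff1986}. What we need in addition is analytic dependence on $\xi$, with the main constants independent of $\nu$.

\begin{lemma}\label{saddle}
There are $\eta,r_0,C>0$, depending only on $\varepsilon$ and $\rho$, such that for large $N$ there is a function
\begin{equation}\label{Zform}
Z(t,\xi)=t\,v^{-1/2}+t^2Z_1(t,\xi)+N^{-1}Z_2(t,\xi),\qquad|Z_1|\le C,\quad Z_2=O(1),
\end{equation}
with the following properties. The functions $v^{-1/2}$, $Z_1$, $Z_2$ are holomorphic for $|t|<2r_0$ and $\xi$ within maximum-norm distance $r_0$ of the regular points, and are real for real arguments. For $t\in[-r_0,r_0]$ and regular $\xi$ with integer sample sizes,
\begin{equation}\label{Zprob}
\pr(T\le t)=\Phi\Bigl(\sqrt N\bigl\{Z+O(N^{-3}|Z|+N^{-4})\bigr\}\Bigr).
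\end{equation}
The $O$-terms and the lower bound on $N$ depend only on $\varepsilon$, $\rho$ and $\nu$.
\end{lemma}

\begin{proof}
\emph{Construction of $Z$.} Put $L=\lceil4N/(\rho\nu)\rceil$ and $z=s\nu/(N\omega(1-\omega))$. With $K_{L,i}$ denoting the polynomial of Lemma \ref{mgf} for stratum $i$, define
\[
\Lambda(s):=\frac1N\sum_iK_{L,i}(z)+\frac1N\log\frac{z/2}{\sinh(z/2)} .
\]
In this proof, all constants outside of $O$-terms are independent of $\nu$. For $s$ in a fixed disc and $\xi$ in a fixed neighborhood of the regular points, $\Lambda$ is holomorphic, $|\Lambda|\le C$, and $\re v\ge c$. Moreover, $\Lambda(0)=\Lambda'(0)=0$. The formula
\[
\kappa_2=kl\{\theta(1-\theta)+(l-1)\Var_F(G)+(k-1)\Var_G(F)\}
\]
gives $\Lambda''(0)=v+O(1/N)$. For small $t$, let $\hat s$ be the solution of $\Lambda'(\hat s)=t$ near zero. Using the principal square root, set
\[
\psi(s):=\Bigl(2\int_0^1(1-y)\Lambda''(\hat s+y(s-\hat s))\,dy\Bigr)^{1/2},\qquad
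w:=\hat s\,\psi(0),\qquad \zeta(s):=w+(s-\hat s)\psi(s).
\]
Taylor's formula yields
\[
\Lambda(s)-st=\tfrac12(\zeta-w)^2-\tfrac12w^2,\qquad |w-t\Lambda''(0)^{-1/2}|\le C|t|^2 .
\]
On a smaller fixed disc, $\zeta$ is univalent with $\zeta(0)=0$. Thus $ds/s=(1/\zeta+g(\zeta))\,d\zeta$, where $g$ is holomorphic in $(\zeta,t,\xi)$ and bounded by $C$ on a fixed disc.

We choose first a small $b>0$, then a smaller $b'>0$, then $\eta$ according to Lemma \ref{mgf} (ii), and finally $r_0$. Let
\[
R:=-\sqrt{N/2\pi}\int_{-b'}^{b'}e^{-Ny^2/2}g(w+iy)\,dy ,
\]
which is holomorphic, bounded, and real for real parameters. For small $r_0$ and large $N$, Rouch\'e's theorem gives a bounded holomorphic solution $\varrho$ of $\int_0^\varrho e^{-wy-y^2/(2N)}dy=R$, again real for real parameters. Then $Z:=w+\varrho/N$ has the form (\ref{Zform}), and
\begin{equation}\label{LR}
\Phi(\sqrt NZ)=\Phi(\sqrt Nw)+N^{-1/2}\phi(\sqrt Nw)R .
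\end{equation}

\emph{Lattice points.} Let $t=\nu(j+1/2-\E W)/(mn)$ with an integer $j$, so that $\pr(T\le t)=\pr(W\le j)$. Choose a real $\gamma$ with $|\gamma-\hat s|\le1/N\le|\gamma|$. Fourier inversion gives
\[
\pr(T\le t)-1\{\gamma>0\}=\frac1{2\pi i}\int \E e^{z(W-\E W)}\,e^{-Nst}\,\frac{z/2}{\sinh(z/2)}\,\frac{ds}{-s},
\]
where the path is $\re s=\gamma$, $|\im z|\le\pi$.

On the part with $|\im s|\ge b$, we have $|\im z|\ge b/L$ and $|\re z|\le Cr_0/L$. Each good stratum has sample sizes at least $\varepsilon\rho^2L/5$ and contributes a factor $e^{-cL}$ by Lemma \ref{mgf} (ii). The other strata, the centering and $e^{-Nst}$ together contribute at most $e^{Cr_0N}$, and the remaining factors are polynomial in $N$. For small $r_0$, this part is therefore $O(e^{-cN})e^{-Nw^2/2}$.

On the part with $|\im s|\le b$, we have $|e^{N(\Lambda(s)-st)}|\le Ce^{-Nw^2/2}$. By Lemma \ref{mgf} (i), up to an error $O(N^22^{-L})e^{-Nw^2/2}$, this part equals
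\[
-\frac{e^{-Nw^2/2}}{2\pi i}\int e^{N(\zeta-w)^2/2}\Bigl(\frac1\zeta+g(\zeta)\Bigr)d\zeta .
\]
The new path meets the real axis once, at a point with the sign of $\gamma$. By the choice of constants, its endpoints lie in the region $|\re(\zeta-w)|\le|\im\zeta|/2$, $|\im\zeta|\ge b'$. For the term $1/\zeta$, extend the path vertically to infinity. For the term $g$, connect its endpoints to $w\pm ib'$ within that region. Both changes cost $O(e^{-cN})e^{-Nw^2/2}$. By Cauchy's theorem, the two terms become $\Phi(\sqrt Nw)-1\{\gamma>0\}$ and $N^{-1/2}\phi(\sqrt Nw)R$. With (\ref{LR}), we obtain
\[
\pr(T\le t)=\Phi(\sqrt NZ)+O(N^{-4})\phi(\sqrt NZ).
\]

\emph{Other values of $t$.} Between the lattice points, whose distance is $O(N^{-2})$, the function $\pr(T\le t)$ is linear. The second derivative of $\Phi(\sqrt NZ)$ in $t$ is $O(N^{3/2}|Z|+N^{1/2})\phi(\sqrt NZ)$. A change of $Z$ by $O(1/N)$ changes $\phi(\sqrt NZ)$ only by a bounded factor. The total error is thus $O(N^{-3}|Z|+N^{-4})\sqrt N\phi(\sqrt NZ)$, which gives (\ref{Zprob}).
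\end{proof}

For $\nu=1$ and $x_1=y_1=1$, we write $Z(t,\omega,u)$. If $F_0=G_0$, then $Z(t,\omega,0)$ depends only on the null cumulants, and $v^{-1}=12\omega(1-\omega)$. The equation
\begin{equation}\label{tstar}
Z(t^*(\omega),\omega,0)=z_{1-\alpha}N^{-1/2}
\end{equation}
has a holomorphic solution $t^*=O(N^{-1/2})$ on a fixed complex neighborhood of $[\varepsilon,1-\varepsilon]$. By (\ref{Zprob}) and the symmetry of the null distribution, $Z(\pm t_m,\omega,0)=\pm z_{1-\alpha}N^{-1/2}+O(N^{-7/2})$. Comparing with (\ref{tstar}), and separately subtracting the two equations and using (\ref{Zform}), we find
\begin{equation}\label{crit}
t_m=t^*(\omega)+O(N^{-7/2}),\qquad t_m=\frac{z_{1-\alpha}}{\sqrt{12N\omega(1-\omega)}}+O(N^{-3/2}).
\end{equation}

\subsection*{B: Proof of Lemma \ref{main} for vanishing shifts}

Let $a\to0$ at an arbitrary rate and put $\tau:=\|F-G\|$. Bounded variation gives $\tau\le Ca$, while
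\[
\delta=\int_0^a\!\int f(x+t)f(x)\,dx\,dt\sim a\int f^2dx .
\]
Hence $\delta\le\tau\le C\delta$. Write $F=(1-\tau)H+\tau F'$ and $G=(1-\tau)H+\tau G'$ with continuous distributions $H,F',G'$, and define $(F_u,G_u)$ by replacing $\tau$ with $u$. Then $\|F_u-G_u\|\le u$ and $\theta(F_u,G_u)=1/2+\theta_1u+\theta_2u^2$ with bounded coefficients.

\emph{Part (i).} Define
\[
\Gamma(\omega,u):=Z\bigl(t^*(\omega)-\theta_1u-\theta_2u^2,\omega,u\bigr).
\]
This function is holomorphic and bounded on a fixed complex neighborhood of $[\varepsilon,1-\varepsilon]\times\{0\}$. By (\ref{Zform}), $\partial_u\Gamma(\omega,0)=-\theta_1\sqrt{12\omega(1-\omega)}+O(N^{-1/2})$. Together with (\ref{tstar}), this gives
\begin{equation}\label{Gamma}
\Gamma(\omega,\tau)=z_{1-\alpha}N^{-1/2}-\delta\sqrt{12\omega(1-\omega)}+O(\tau^2+\tau N^{-1/2}).
\end{equation}
The remainder is $o(\delta)$ for complex $\omega$, and by Cauchy's estimate so is its second derivative. We claim that
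\begin{equation}\label{qGamma}
q_N(m)=-\sqrt N\,\Gamma(\omega,\tau)+O(\tau N^{-7/4}).
\end{equation}
Let $\beta(u)$ be the probability of acceptance under $(F_u,G_u)$. For small $u\ge0$, (\ref{Zprob}) and (\ref{crit}) give
\[
\Phi^{-1}(\beta(u))=\sqrt N\,\Gamma(\omega,u)+O(uN^{-5/2}+N^{-3}).
\]
This proves (\ref{qGamma}) if $\tau\ge1/N$. For smaller $\tau$, consider $D(y):=\beta(y/N)-\Phi(\sqrt N\Gamma(\omega,y/N))$ on $[0,1]$. We have $D(0)=0$ and $D=O(N^{-3})$. Since $\beta(u)$ is a probability under a product of $N$ measures that are affine in $u$, its $j$th derivative is at most $(2N)^j$ in modulus. Hence $D^{(12)}=O(1)$. The Landau-Kolmogorov inequality on $[0,1]$,
\[
\|D'\|_\infty\le C\bigl(\|D\|_\infty^{11/12}\|D^{(12)}\|_\infty^{1/12}+\|D\|_\infty\bigr),
\]
gives $D'=O(N^{-11/4})$, so $D(N\tau)=O(\tau N^{-7/4})$. In this range $\beta(\tau)\to1-\alpha$, where $\Phi^{-1}$ is Lipschitz, and (\ref{qGamma}) follows.

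The designs have mesh $1/N$ in $\omega$. Thus (\ref{Gamma}) and (\ref{qGamma}) yield, uniformly on compact ranges of $\omega$,
\begin{equation}\label{local}
q_N(m)=z_\alpha+(1+o(1))\,\delta\sqrt{12N\omega(1-\omega)},\qquad
\Delta^2q_N(m)=-(1+o(1))\frac{\sqrt3\,\delta}{2\{N\omega(1-\omega)\}^{3/2}} .
\end{equation}
This proves (i). The derivation of (\ref{local}) is valid for every $\alpha\in(0,1)$.

\emph{Part (iii).} By (\ref{local}), it suffices to show that
\begin{equation}\label{edge}
q_N(m)\le z_\alpha+C\delta\sqrt m\qquad\text{for all }m\le N/2 .
\end{equation}
Start with all observations drawn from $G$, and change the distribution of the $X_i$ to $F$ one at a time, using a maximal coupling. In each step, the observation changes with probability $\tau$. The decision can then change only if the contribution of the other $m-1$ observations to $U_{mn}$ lies in a given interval of length $n+1$.

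Given the second sample, with empirical distribution function $\hat G$, this contribution is a sum of independent variables $n\hat G(X_j)\in[0,n]$. Their variances exceed $n^2/20$ if $\tau$ and $\sup|\hat G-G|$ are small, which fails only with probability $O(e^{-cn})$. By the Berry-Esseen theorem, the interval has probability at most $C/\sqrt m$, a bound that is trivial for $m=1$. Hence $\Pow_N(m)\le\alpha+C\delta\sqrt m$. This proves (\ref{edge}) when $\delta\sqrt m\le c_1$, for a small constant $c_1$.

If $\delta\sqrt m>c_1$, define $dP=\{1-\lambda(G-\theta(F,G))\}\,dF$ with $\lambda=C_1\delta\to0$. Since $\Var_F(G)\to1/12$, a large $C_1$ gives
\[
\theta(P,G)=\tfrac12+\delta-\lambda\Var_F(G)\le\tfrac12-2/\sqrt m .
\]
As $\Var(\hat\theta)\le1/m$, Chebyshev's inequality shows that $T_U$ accepts with probability at least $3/4$ under $(P,G)$. By the Cauchy-Schwarz inequality, $\beta_N(m)\ge(3/4)^2(1+\lambda^2)^{-m}$. Therefore $q_N(m)\le C\sqrt{1+m\delta^2}$, which again gives (\ref{edge}). \qed

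\subsection*{C: Proof of Lemma \ref{main} for non-vanishing effects}

We now write $G_N$ for the distribution of the second sample and $G$ for its limit. Thus $\|G_N-G\|\to0$, the pair $(F,G)$ overlaps, and $\theta(F,G)>1/2$. For part (i), we may assume that $\omega\to\omega_0\in(\varepsilon,1-\varepsilon)$, after decreasing $\varepsilon$. Let $\mathcal K:=\mathcal K_{\omega_0}$.

Describing large deviations of rank statistics by an entropy problem such as (\ref{rate}) is classical (see \citealp{nikitin1995}). Its constraint is not convex, and we do not assume that the minimizer is unique or non-degenerate. Instead, we condition on the numbers of observations in short intervals and represent $\beta_N$ as a mixture of log-convex functions of $\omega$.

\medskip
\emph{Step 1: The minimizers.} By overlap, some pair with $P=Q$ has finite $\mathcal K$, so $I(\omega_0)<\infty$. The sublevel sets of $\mathcal K$ are weakly compact and consist of continuous distributions, at which $\theta$ is weakly continuous. Hence the set $\mathcal M$ of minimizers in (\ref{rate}) is non-empty and compact, and $I(\omega_0)>0$. Every $(P,Q)\in\mathcal M$ satisfies $\theta(P,Q)=1/2$, since otherwise a small step towards $(F,G)$ would reduce $\mathcal K$.

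Fix such a pair, and put $p=P-1/2$ and $q=Q-1/2$. Integrating $d\{pq(p+q)\}$ and using $pq\le(p+q)^2/4$, we get
\[
\Var_P(Q)+\Var_Q(P)=\int q^2dp+\int p^2dq=\frac12-2\int pq\,d(p+q)\ge\frac16 .
\]
Let $\ell(P',Q'):=\theta(P',Q)+\theta(P,Q')-1$. This affine function is the derivative of $\theta$ along the segment from $(P,Q)$ to $(P',Q')$. The pair defined by $dP^\circ=(1-q)\,dP$ and $dQ^\circ=(1+p)\,dQ$ satisfies $\ell(P^\circ,Q^\circ)\le-1/6$ and $\mathcal K(P^\circ,Q^\circ)\le C$, uniformly on $\mathcal M$. Moving towards it shows that $I(\omega_0)$ is also the infimum of $\mathcal K$ over $\theta<1/2$.

No pair has both $\ell<0$ and $\mathcal K<I(\omega_0)$, because a small step towards it would be feasible and would reduce the convex function $\mathcal K$. The multiplier rule for convex programs, with Slater point $(P^\circ,Q^\circ)$, therefore gives $\lambda\ge0$ such that $\mathcal K+\lambda\ell\ge I(\omega_0)$ everywhere, with equality at $(P,Q)$. By the Gibbs variational principle,
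\begin{equation}\label{gibbs}
\frac{dP}{dF}(x)\propto e^{-\lambda Q(x)/\omega_0},\qquad\frac{dQ}{dG}(x)\propto e^{\lambda P(x)/(1-\omega_0)} .
\end{equation}
Here $\lambda>0$ since $(P,Q)\ne(F,G)$, and $\lambda\le6\mathcal K(P^\circ,Q^\circ)\le C$. In particular, both densities lie in $[1/C,C]$, uniformly on $\mathcal M$.

\medskip
\emph{Step 2: The strata.} Let $M=(F+G)/2$. Divide the line into intervals $J_1,\dots,J_\nu$ with $M(J_i)\in[1/(2\nu),2/\nu]$. We choose their endpoints outside the boundary of the support of $G$, which is nowhere dense. If $G(J_i)=0$, then $J_i$ has positive distance from that support. Since $G_N$ is a translate of $G$ by a vanishing amount, $G_N(J_i)=0$ for large $N$. A subscript $i$ will denote the conditional distribution on $J_i$, chosen arbitrarily among continuous distributions if the interval has mass zero. Let $\Xi$ be the compact set of vectors
\[
(x,y)=\bigl(P(J_i),Q(J_i)\bigr)_{i\le\nu},\qquad(P,Q)\in\mathcal M .
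\]
We omit the coordinates with $F(J_i)=0$ or $G(J_i)=0$, respectively. By (\ref{gibbs}), $\Xi$ then lies in the interior of a product of two simplices, of dimensions $d_1$ and $d_2$, and $x_i,y_i\le C/\nu$.

Let $h=dF/dM$, and let $\bar h$ be its $M$-average on each $J_i$. By overlap, $M(2c\le h\le2-2c)\ge2c$ for some $c>0$. As $\nu\to\infty$, $\bar h\to h$ in $L^1(M)$. Hence, for every $\eta>0$ and all large $\nu$, the intervals with $\bar h\in[c,2-c]$ and $\|F_i-G_i\|\le\eta/2$ have total $M$-mass at least $c$. Consequently, there is $\rho>0$, independent of $\eta$ and $\nu$, such that all points of a neighborhood of $\Xi$ are regular in the sense of Appendix A for large $N$. Here the strata have distributions $(F_i,(G_N)_i)$, not depending on $u$. We take $\eta$ from Lemma \ref{saddle}.

For $(x,y)$ in the product of simplices, put $\bar P=\sum x_iF_i$, $\bar Q=\sum y_iG_i$ and $\mu(x,y):=\theta(\bar P,\bar Q)$. We claim that
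\begin{equation}\label{mu}
0<\mu(x,y)-\tfrac12\le C\nu^{-2}\qquad\text{on }\Xi ,
\end{equation}
with $C$ independent of $\nu$. For the corresponding minimizer $(P,Q)$,
\[
\mu(x,y)-\tfrac12=\sum_ix_iy_i\{\theta(F_i,G_i)-\theta(P_i,Q_i)\}.
\]
The functions $P$ and $Q$ vary by at most $C/\nu$ on $J_i$, so (\ref{gibbs}) gives $\|P_i-F_i\|+\|Q_i-G_i\|\le C/\nu$ whenever $x_iy_i>0$. This proves the upper bound. For the lower bound, note that the level sets of the function $Q$ are $Q$-null and hence $G$-null. In a good stratum, $F_i$ and $G_i$ overlap, so $Q$ is not $F_i$-almost surely constant. As $\lambda>0$, we get $P_i\ne F_i$. The chain rule for $\KL$ gives $\mathcal K(\bar P,\bar Q)<\mathcal K(P,Q)$, so $(\bar P,\bar Q)$ cannot be feasible. This proves (\ref{mu}).

\medskip
\emph{Step 3: Curvature given the counts.} Define $\mu_N$ like $\mu$, with $G_N$ in place of $G$, and put $t_0:=\nu(1/2-\mu_N(x,y))$. Note that $t_0$, $A$ and $B$ do not depend on $\omega$. Choose a neighborhood $\mathcal O$ of $\Xi$, with closure in the interior of the product of simplices, such that for large $N$ its points are regular and satisfy $-C/\nu\le t_0\le-c_\nu<0$.

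Suppose that $J_i$ contains $mx_i$ and $ny_i$ observations of the two samples. Comparisons between different intervals are then determined, and $\hat\theta=\mu_N(x,y)+T/\nu$. By Lemma \ref{saddle} and (\ref{crit}), for $(x,y)\in\mathcal O$ the conditional probability of acceptance is
\begin{equation}\label{cond}
(1+O(N^{-2}))\,\Phi(\sqrt N\,\Gamma),\qquad\Gamma(\omega,x,y):=Z(t_0+\nu t^*(\omega),\xi).
\end{equation}
By (\ref{Zform}), $|\Gamma^2-t_0^2/v|\le C|t_0|^3+O(N^{-1/2})$ on a complex neighborhood of $\omega_0$. Neither its radius nor $C$ depends on $\nu$. Differentiating $1/v$ and using Cauchy's estimate, we obtain
\[
\partial_\omega^2(\Gamma^2)\le-\frac{2AB\,t_0^2}{\{(1-\omega)A+\omega B\}^3}+C|t_0|^3+O(N^{-1/2}).
\]
Since $|t_0|\le C/\nu$, and the bounds on $A$ and $B$ do not depend on $\nu$, we can now fix $\nu$ so large that
\begin{equation}\label{curv}
\Gamma\le-c\quad\text{and}\quad\partial_\omega^2(\Gamma^2)\le-c
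\end{equation}
on $\mathcal O$, for $\omega$ near $\omega_0$ and large $N$. From here on, constants may depend on $\nu$.

\medskip
\emph{Step 4: Summing over the counts.} By Sanov's theorem \citep[Theorem 6.2.10]{dembo1998}, the two empirical distributions under $(F,G)$ satisfy a large deviation principle in the weak topology, with speed $N$ and rate function $\mathcal K$. Both $\theta$ and the interval probabilities are continuous wherever $\mathcal K$ is finite. Since $t_m\to0$, Step 1 gives
\begin{equation}\label{ldp}
-N^{-1}\log\beta_N(m)\to I(\omega_0).
\end{equation}
By compactness of the sublevel sets, acceptance with proportions $(x,y)$ outside a given neighborhood of $\Xi$ has a strictly larger exponent. Both statements remain true under $(F,G_N)$. Indeed, under a maximal coupling, the probability that a fixed positive fraction of the observations differ decays faster than every exponential.

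Take a smooth function $\chi$ with values in $[0,1]$ and compact support in $\mathcal O$, equal to one near $\Xi$. Extend the multinomial probabilities of the counts to real arguments by the gamma function, and apply Stirling's formula. In (\ref{cond}), use
\[
\Phi(\sqrt N\Gamma)=N^{-1/2}\phi(\sqrt N\Gamma)\int_0^\infty e^{\Gamma s-s^2/(2N)}ds .
\]
This gives
\begin{equation}\label{sum}
\beta_N(m)=(1+O(N^{-2}))\frac{C_N}{m^{d_1}n^{d_2}}\sum_{x,y}\chi(x,y)\,e^{-N\Psi_N(\omega,x,y)},
\end{equation}
where $mx$ and $ny$ run over integer vectors, $C_N$ is a power of $N$, and
\[
\Psi_N=\omega\sum_ix_i\log\frac{x_i}{F(J_i)}+(1-\omega)\sum_iy_i\log\frac{y_i}{G_N(J_i)}+\frac{\Gamma^2}2+\frac{E_N(\omega,x,y)}N .
\]
Each derivative of $E_N$, and hence of $\Psi_N$, is bounded on $\mathcal O$ uniformly in $N$. The first two terms are linear in $\omega$, so (\ref{curv}) yields $\partial_\omega^2\Psi_N\le-c$.

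The lattice in (\ref{sum}) depends on $m$. We remove this dependence by Poisson summation in the $d_1+d_2$ free coordinates. The term with frequency $j=(j_1,j_2)\neq0$ is $C_N$ times the integral of $\chi e^{N\Theta}$, where
\[
\Theta=-\Psi_N+2\pi i\{\omega\,j_1\cdot x+(1-\omega)\,j_2\cdot y\}.
\]
The imaginary part gives $|\nabla\Theta|\ge c|j|$, while all higher derivatives of $\Theta$ are bounded. After $k$ integrations by parts, the integral is therefore $O((N|j|)^{-k})\max_{\operatorname{supp}\chi}e^{-N\Psi_N}$. Every point of the support is within $O(1/N)$ of a lattice point of $\mathcal O$, whose contribution to the acceptance probability is at most $\beta_N(m)$. Hence $C_N\max_{\operatorname{supp}\chi} e^{-N\Psi_N}\le CN^{d_1+d_2}\beta_N(m)$. Taking $k=d_1+d_2+2$, we conclude that
\[
\beta_N(m)=(1+O(N^{-2}))\,C_N\int\chi(x,y)\,e^{-N\Psi_N(m/N,x,y)}\,dx\,dy .
\]
This holds for $m-1$, $m$ and $m+1$ with the same $C_N$, $\chi$ and $\Psi_N$. The Cauchy-Schwarz inequality and $\partial^2_\omega\Psi_N\le-c$ now give $\beta_N(m-1)\beta_N(m+1)\ge(1+O(N^{-2}))e^{c/N}\beta_N(m)^2$. For large $N$, this means
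\begin{equation}\label{logconvex}
\Delta^2\log\beta_N(m)\ge c/N .
\end{equation}
As the sequence of designs was arbitrary, (\ref{logconvex}) holds uniformly on compact ranges of $\omega$.

Finally, $q_N$ is obtained from $-\log\beta_N$ by the map $s\mapsto\Phi^{-1}(1-e^{-s})$. This map is increasing and concave, because the normal hazard rate increases, and its derivative is asymptotic to $(2s)^{-1/2}$. Thus (\ref{ldp}) and (\ref{logconvex}) give $\Delta^2q_N(m)\le-cN^{-3/2}$, which is part (i).

\medskip
\emph{Part (iii).} For mirror images, $I$ is symmetric about $1/2$, and it is strictly concave by (\ref{ldp}) and (\ref{logconvex}). Hence $I(1/4)<I(1/2)$. A minimizer $(P,Q)$ for $\omega_0=1/4$ satisfies
\[
\KL(Q|G)=2\mathcal K_{1/4}(P,Q)-\mathcal K_{1/2}(P,Q)\le2I(1/4)-I(1/2)<I(1/2).
\]
We have $\int Q\,dP=1/2$, and by Step 2 the function $Q$ is not $P$-almost surely constant. So there is $x_0$ with $F(x_0)>0$ and $Q(x_0)<1/2$. Fix $p_0\in(Q(x_0),1/2)$. For large $N$, the test accepts if all $X_i\le x_0$ and $\hat G(x_0)<p_0$. If $m=o(N)$, Sanov's theorem for the second sample gives
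\[
\beta_N(m)\ge F(x_0)^m\pr(\hat G(x_0)<p_0)\ge e^{-N\KL(Q|G)-o(N)} .
\]
Thus $\limsup q_N(m)/\sqrt N\le\sqrt{2\KL(Q|G)}$, whereas $q_N(\lfloor N/2\rfloor)/\sqrt N\to\sqrt{2I(1/2)}$. \qed

\subsection*{D: Proof of Corollary \ref{cor}}

It again suffices to consider the sequences of Appendices B and C.

(i) The non-randomized test raises $t_m$ by at most $1/(mn)$, so the probit $q_N^\circ$ of its power satisfies $q_N^\circ\le q_N$. At the balanced design, $q_N-q_N^\circ=O(N^{-3/2})$. In the case of Appendix B, this follows directly from (\ref{Zprob}). In the case of Appendix C, the probabilities (\ref{cond}), and hence $\beta_N$, change by a factor $1+O(1/N)$, which gives the same bound. If $m$ is optimal for the non-randomized test, the left side of (\ref{gap}) is therefore $O(N^{-3/2})$. It follows that $\lfloor N^2/4\rfloor-mn\le C/\delta$, which is the claim.

(ii) The probability of a type II error is $\beta_N^{(2)}(m)=\beta_N(m)-\pr(\hat\theta<1/2-t_m)$, which is symmetric in $m$ and $n$. In the case of Appendix C, replacing $t_m$ by $-t_m$ lowers $\Gamma$ by at least $cN^{-1/2}$. As $\Gamma\le-c$, the subtracted term is $O(e^{-c\sqrt N})\beta_N(m)$. So (\ref{logconvex}) also holds for $\beta_N^{(2)}$, and the claim follows.

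In the case of Appendix B, write $\beta^{(2)}_N=\Phi(\tilde q_N)-\Phi(q_N)$, where $\tilde q_N$ belongs to the one-sided test of size $1-\alpha$. For $\varepsilon N\le m<\lfloor N/2\rfloor$, symmetry gives
\[
q_N(m+1)-q_N(m)=-\frac12\sum_{k=m+1}^{N-m-1}\Delta^2q_N(k),
\]
and likewise for $\tilde q_N$. By (\ref{local}), the two increments are positive, asymptotically equal, and $O(\delta N^{-1/2})$. Over each of them, $\phi$ changes by a factor $1+o(1)$. Moreover, $\tilde q_N-q_N\ge c$ by Lemma \ref{saddle} and (\ref{crit}), and $\tilde q_N+q_N\ge c$ by (\ref{local}) and $\delta\sqrt N\ge\varepsilon$. Hence $\phi(\tilde q_N)\le(1-c)\phi(q_N)$, and so $\beta_N^{(2)}(m+1)<\beta_N^{(2)}(m)$. \qed

\subsection*{E: Proof of Proposition \ref{counter}}

Here $X<Y$ holds if and only if $X<0$ and $Y>-1$. Thus $U_{mn}=mn-K_1K_2$, where $K_1$ and $K_2$ are independent binomial variables with $m$ and $n$ trials and success probability $1/2$. With $S=K_1+K_2$ and $D=K_1-K_2$, the test accepts if and only if
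\[
D^2\le S^2-h_m-4V,\qquad h_m:=mn(2-4t_m).
\]
The distribution of $S$ does not depend on the design. Let $N$ be even, $h=h_{N/2}$ and $s=\lceil\sqrt h\rceil$. By (\ref{crit}), $\sqrt h=N/\sqrt2-c_1\sqrt N-c_2+o(1)$ with constants $c_1,c_2$. When $N$ increases by two, $\sqrt h$ increases by $\sqrt2+o(1)$. Since $2/5<\sqrt2-1<3/5$, it cannot eventually stay within $1/5$ of the integers. Hence $s-\sqrt h\to\gamma\in[1/5,4/5]$ along a subsequence, which we now follow.

Put $x=1/\sqrt2$ and $\sigma^2=x(1-x)$. For fixed $y\in[0,1]$, take $m=N/2+\lfloor\sigma\sqrt{yN/2}\rfloor$. By (\ref{crit}), $h_m=h-y\sigma^2N+o(N)$, so for each integer $j$,
\[
\frac{(s+j)^2-h_m}{\sigma^2N}\to r_j+y,\qquad r_j:=\frac{2(\gamma+j)}{1-x}.
\]
As $2/(1-x)>6$, we have $r_{-1}<-1$ and $r_0>1$. In particular, acceptance requires $S\ge s$ for large $N$. Given $S=s+j$, the variable $K_1$ is hypergeometric, and $D/(\sigma\sqrt N)$ converges in distribution to a normal variable with mean $\sqrt y$ and variance one. The ratios $\pr(S=s+j)/\pr(S=s)$ converge to $(\sqrt2-1)^j$ and are at most $2^{-j}$ for all $j\ge0$ and large $N$. By dominated convergence,
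\[
\frac{\beta_N(m)}{\pr(S=s)}\to H(y):=\sum_{j\ge0}(\sqrt2-1)^j\bigl\{\Phi(\sqrt{r_j+y}-\sqrt y)+\Phi(\sqrt{r_j+y}+\sqrt y)-1\bigr\}.
\]
A Taylor expansion, uniform in $r_j\ge1$, gives
\[
H(y)=H(0)+y\sum_{j\ge0}(\sqrt2-1)^j\,\phi(\sqrt{r_j})\,\frac{1-r_j}{\sqrt{r_j}}+O(y^2).
\]
Every term of the sum is negative. Hence $H(y)<H(0)$ for small $y>0$, and $\beta_N(m)/\beta_N(N/2)\to H(y)/H(0)<1$. \qed

\end{document}
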